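\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\Bes}[1]{B_{2,\infty}^{#1}(M)}
\DeclareMathOperator{\clip}{clip}

\title{Adaptive Confidence Sets in Random Design Binary Regression:\\ A Proof by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mukherjee and Sen on honest adaptive $L^2$ confidence sets in binary regression with an unknown design density. One contraction supplies both the centers and the radii of a finite family of balls, and the confidence set is obtained by intersecting these balls with the model. The proof needs no adaptive estimator and no test of smoothness. Its only probabilistic tools are second moments and Markov's inequality. The guarantees hold at every sample size and, as in recent work of Aronow and Lopatto, require no smoothness of the design density.
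\end{abstract}

The probability of a binary event given covariates is a basic object in observational studies, the propensity score of \citet{RR83} being a familiar example. When such a function is estimated nonparametrically, one would like to report a confidence set that is valid over the whole model and is small whenever the function happens to be smooth. We consider this problem for independent observations $(\bx_i,y_i)_{i=1}^n$ in $[0,1]^d\times\{0,1\}$ with
\[
\bx_i\sim g,\qquad \Prob(y_i=1\mid \bx_i)=f(\bx_i).
\]
The target is $f$. The design density $g$ is unknown, and loss is measured in $L^2$ with respect to Lebesgue measure.

Honest $L^2$ confidence sets have been studied in Gaussian models, in density estimation, and in regression with a known design \citep{Li89,JL03,Bar04,RV06}. Adaptation is possible when the smoothness varies by at most a factor of two. Over longer ranges one must remove the rough functions that lie close to a smoother class \citep{BN13}. \citet{MS18} established the corresponding theorem for binary regression when $g$ is unknown and more than twice as smooth as $f$. \citet{AL26} removed the smoothness assumption on $g$, and theirs is the simplest earlier proof known to us. Both papers follow the plan of \citet{BN13}: construct an adaptive estimator, select a smoothness class by a sequence of composite tests, and estimate the loss within the selected class.

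Our proof dispenses with the first two steps. It can be summarized as follows.
\begin{enumerate}[(a)]
\item If $0<B_L\le g\le B_U$, the map $a\mapsto a+(g/B_U)(f-a)$ is a contraction of $L^2$ with fixed point $f$. Its projections are estimated without bias by averages of residuals, with no knowledge of $g$ (Lemma~\ref{lem:step}).
\item As in Banach's fixed point theorem, iterating the map approaches $f$ (Lemma~\ref{lem:center}), and the length of one step measures the distance to $f$ (Lemma~\ref{lem:radius}). This gives a confidence ball at each resolution.
\item We intersect such balls with each piece of the model and take the union over the pieces. An intersection is as small as its best ball, so no resolution has to be selected. Pieces that are too rough miss that ball, so no smoothness class has to be selected.
\end{enumerate}

Several ingredients are borrowed. The statistic in Lemma~\ref{lem:radius} is a variant of the residual cross-product of \citet[Lemma~2.3]{AL26}, and the lower bound in that lemma is a form of their coercivity inequality (their Lemma~2.2). Estimating the loss on fresh data goes back to \citet{JL03} and \citet{RV06}. Simultaneously valid balls around non-adaptive estimators were used by \citet{Bar04}. The iteration is that of \citet{Ric11}. Run on data, it is a stochastic gradient method with geometrically growing batches \citep{BCNW12,FS12}; see \citet{ZS22} for stochastic gradient methods on sieves. The fact that a small set cannot meet two separated classes is standard in lower bounds for confidence sets \citep{RV06,HN11}. Our contribution is the combination (a)--(c), and we prove everything it uses.

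\subsection*{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2([0,1]^d)$. The radius $|C|$ of a set $C\subset L^2$ is the infimum of the radii of the balls containing it, with $|\emptyset|=0$. We put $\clip(h)=\min\{1,\max\{0,h\}\}$ pointwise. The estimation and testing rates are
\[
\eps_n(\beta)=n^{-\frac{\beta}{2\beta+d}},\qquad \rho_n(\beta)=n^{-\frac{2\beta}{4\beta+d}}=\eps_n(2\beta).
\]
The dimension $d$ and the wavelet basis are fixed, and constants may depend on them. Results of \citet{MS18} are numbered as in the arXiv version.

\subsection*{Organization}
Section~\ref{sec:main} states the theorem. Section~\ref{sec:model} treats other response distributions, and Section~\ref{sec:disc} compares the argument with the earlier ones. The construction and the complete proof are in Section~\ref{sec:tech}.

\section{Main Results}\label{sec:main}

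Fix known constants $M>0$, $0<B_L\le 1\le B_U$ and $0<\bmin\le\bmax$. Let $\Par$ be the set of pairs $P=(f,g)$ in which $0\le f\le 1$ and $g$ is a probability density with $B_L\le g\le B_U$. With $\Bes{\beta}$ the Besov ball of Section~\ref{sec:wav}, put
\[
\Par(\beta)=\{(f,g)\in\Par: f\in\Bes{\beta}\}.
\]
Let $N=\max\{1,\lceil\log_2(\bmax/\bmin)\rceil\}$ and $\beta_j=2^{j-1}\bmin$, so that $\beta_N\le\bmax\le2\beta_N$. For $M^*>0$ define the shells
\[
\Sh_j(M^*)=\Big\{h\in\Bes{\beta_j}:\ \inf_{h'\in\Bes{\beta_{j+1}}}\|h-h'\|\ge M^*\rho_n(\beta_j)\Big\},\qquad 1\le j<N,
\]
and $\Sh_N(M^*)=\Bes{\beta_N}$. The model over which coverage is required is
\[
\Par_n(M^*)=\Big\{(f,g)\in\Par:\ f\in\bigcup_{j=1}^N\Sh_j(M^*)\Big\}.
\]
If $\bmax\le2\bmin$, then $N=1$ and this is all of $\Par(\bmin)$.

\begin{theorem}\label{thm:main}
Let $\alpha,\alpha'\in(0,1)$. There are a constant $L$ and confidence sets $C_n$, whose definitions involve only $(M,\bmin,\bmax,B_L,B_U,\alpha,\alpha')$, such that for all $n\ge1$, $M^*\ge L$ and $\beta\in[\bmin,\bmax]$,
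\begin{align}
\inf_{P\in\Par_n(M^*)}\Prob_P(f\in C_n)&\ge1-\alpha,\label{eq:honest}\\
\sup_{P\in\Par(\beta)}\Prob_P\Big(|C_n|^2\ge L^2n^{-\frac{2\beta}{2\beta+d}}\Big)&\le\alpha'.\label{eq:adapt}
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec:proof}, with an explicit value of $L$.

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~1.3 of \citet{MS18}. Their parameter spaces are the subsets of ours on which $0<f<1$ and $g\in B_{2,\infty}^\gamma(M')$, for $\gamma$ in an interval above $2\bmax$. They allow a vanishing error in \eqref{eq:honest}, and they require \eqref{eq:adapt} only within the separated model. As in the earlier proofs, the threshold for $M^*$ depends on the error levels; in theirs it does so through the constant $D$ of their Theorem~1.2.
\end{remark}

\begin{remark}
\citet[Theorem~1.1]{AL26} measure separation only from the $[0,1]$-valued members of $\Bes{\beta_{j+1}}$. Our proof applies unchanged to those shells, because it uses separation only with $h'=f$.
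\end{remark}

\section{Choice of Regression Model}\label{sec:model}

Apart from its conditional mean, the law of the response enters only through the variance bound \eqref{eq:noise} below. Suppose that $y$ is real valued, with $\E(y\mid\bx)=f(\bx)\in[0,1]$ and $\operatorname{Var}(y\mid\bx)\le\sigma^2$ for a known $\sigma$. Then $\E[(y-a(\bx))^2\mid\bx]\le1+\sigma^2$ for every $[0,1]$-valued $a$. Hence \eqref{eq:noise} remains true if the construction is run with $(1+\sigma^2)B_U$ in place of $B_U$, and so does Theorem~\ref{thm:main}. The errors may thus be unbounded and heteroscedastic, with no moment beyond the second.

\section{Discussion}\label{sec:disc}

The proof of \citet{MS18} uses Lepski estimators of $g$ and $f$, high-probability bounds on their Besov norms, an exponential inequality for U-statistics, and multiscale composite tests. \citet{AL26} avoid estimating $g$. They build an adaptive estimator from wavelet least squares fits, which calls for control of random Gram matrices and an analysis of selection by validation. They also use kernel bounds and the sup-norm stability of wavelet projections. They then project the estimator onto each smoother class to form tests, bound both errors of each test, and stop at the first rejection.

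Of these steps we keep only the estimate of the loss. The inequality behind that estimate also yields the centers, by a short induction, and the tests are replaced by the last paragraph of Section~\ref{sec:size}. Of the basis we use only orthonormality and the approximation bound \eqref{eq:approx}.

We have not optimized constants, and $C_n$ is in general not a ball. It may be empty, though with probability at most $\alpha$ under the model. As in both earlier papers, $M$, $B_L$ and $B_U$ are taken as known. We neither use nor reprove the companion theorems of \citet{MS18} on estimation and testing. For the lower bounds showing that the order $\rho_n(\beta_j)$ of the separation cannot be reduced, see their Theorem~1.2 and \citet[Section~5]{AL26}.

\section{Technical Details}\label{sec:tech}

\subsection{Wavelets and Besov Spaces}\label{sec:wav}

As in \citet{MS18}, fix an orthonormal wavelet basis of $L^2$ of the type constructed by \citet{CDV93}, with coarsest level $J_0\ge1$. Let $Q_*$ be the orthogonal projection onto the span of the scaling functions, and $Q_l$ that onto the span of the wavelets of level $l\ge J_0$. The Besov balls
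\[
\Bes{\beta}=\Big\{h\in L^2:\ 2^{J_0\beta}\|Q_*h\|+\sup_{l\ge J_0}2^{l\beta}\|Q_lh\|\le M\Big\}
\]
are compact in $L^2$ and decrease as $\beta$ increases.

List the basis as $e_1,e_2,\dots$, first the scaling functions and then the wavelets level by level. At most $c_02^{Jd}$ functions precede the wavelets of level $J$, for a constant $c_0$. Let $\Pi_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$, and put $b_k=\|f-\Pi_kf\|$. There is a constant $A=A(M,\bmin,\bmax)$ such that
\begin{equation}\label{eq:approx}
b_k\le Ak^{-\beta/d}\qquad\text{for all }k\ge1,\ \beta\in[\bmin,\bmax],\ P\in\Par(\beta).
\end{equation}
Indeed, if $c_02^{Jd}\le k<c_02^{(J+1)d}$ with $J\ge J_0$, then
\[
b_k^2\le M^2\sum_{l\ge J}4^{-l\beta}\le \frac{M^2\,4^{\beta}}{1-4^{-\beta}}\Big(\frac{c_0}{k}\Big)^{2\beta/d}.
\]
The finitely many $k<c_02^{J_0d}$ are covered by $b_k\le\|f\|\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

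Lowering $B_L$ if necessary, assume $B_L<B_U$, and set
\[
\kappa=\frac{B_L}{B_U},\qquad q=1-\kappa,\qquad L=\frac{N\,(5A+40/\sqrt\alpha)}{\kappa^2\alpha'}.
\]
For $n\le2$ the closed unit ball of $L^2$ satisfies \eqref{eq:honest} and \eqref{eq:adapt}. So let $n\ge3$ and $m=\lfloor n/3\rfloor\ge n/5$. We state three lemmas, valid for every $P\in\Par$, deduce the theorem, and then prove the lemmas.

For a measurable $a:[0,1]^d\to[0,1]$, an integer $k\ge1$ and a nonempty $I\subset\{1,\dots,n\}$, define
\[
\Phi_k(a)=\Pi_k\Big(a+\frac{g}{B_U}(f-a)\Big),\qquad
\widehat\Phi_{k,I}(a)=\Pi_ka+\frac1{B_U\,\#I}\sum_{i\in I}\big(y_i-a(\bx_i)\big)\sum_{\nu=1}^ke_\nu(\bx_i)\,e_\nu .
\]

\begin{lemma}[One step]\label{lem:step}
For fixed $a$,
\begin{equation}\label{eq:contract}
\|f-\Phi_k(a)\|^2\le q^2\|f-a\|^2+b_k^2 .
\end{equation}
The error $\zeta=\widehat\Phi_{k,I}(a)-\Phi_k(a)$ has mean zero, and
\begin{equation}\label{eq:noise}
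\E\langle\zeta,v\rangle^2\le\frac{\|v\|^2}{\#I}\quad\text{for all }v\in L^2,\qquad \E\|\zeta\|^2\le\frac{k}{\#I}.
\end{equation}
\end{lemma}

The centers are obtained by repeating this step on fresh blocks of data. For real $t\in(0,n]$, let $I_t$ be the set of integers in $(qt,t]$, and define recursively
\[
\hat f_{k,t}=\begin{cases}0,& t<1/\kappa,\\[2pt] \clip\big(\widehat\Phi_{k,I_t}(\hat f_{k,qt})\big),& t\ge1/\kappa.\end{cases}
\]
In the second case $\#I_t\ge\lfloor\kappa t\rfloor\ge\kappa t/2$. The function $\hat f_{k,t}$ takes values in $[0,1]$ and uses only the observations with index at most $t$.

\begin{lemma}[Centers]\label{lem:center}
For $k\ge1$ and $0<t\le n$,
\[
\E\|f-\hat f_{k,t}\|^2\le\frac{b_k^2}{\kappa}+\frac{2k}{\kappa^2t}.
\]
\end{lemma}

The radii are obtained by estimating the length of one more step. With $I'=\{m+1,\dots,2m\}$ and $I''=\{2m+1,\dots,3m\}$, let
\[
T_D(a)=\big|\big\langle\widehat\Phi_{D,I'}(a)-a,\ \widehat\Phi_{D,I''}(a)-a\big\rangle\big|^{1/2}.
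\]

\begin{lemma}[Radii]\label{lem:radius}
For fixed $a$ and an integer $D\ge1$, the variable $Z=\big|T_D(a)-\|\Phi_D(a)-a\|\big|$ satisfies $\E Z^2\le3\sqrt D/m$, and
\[
\kappa\|f-a\|-b_D-Z\ \le\ T_D(a)\ \le\ 2\|f-a\|+b_D+Z .
\]
\end{lemma}

By conditioning, Lemma~\ref{lem:radius} also applies when $a$ depends on the first $m$ observations.

\subsubsection{The confidence set}

Write $\rho_j=\rho_n(\beta_j)$ and $k_j=\lceil n\rho_j^2\rceil=\lceil n^{d/(4\beta_j+d)}\rceil$. To each pair of integers $(j,r)$ with $1\le j\le N$ and $0\le r\le\lceil\log_4n\rceil$, attach
\[
k=4^rk_j,\qquad D=4^rk_j^2,\qquad a=\hat f_{k,m},\qquad
R=\frac1\kappa\Big(T_D(a)+A\rho_j+\sqrt{\frac{6k}{\alpha m}}\Big).
\]
Note that $D\ge k$ and $\sqrt D=2^{-r}k$. Let $\Ball_{jr}$ be the closed ball with center $a$ and radius $R$, and define
\[
C_n=\bigcup_{j=1}^N\Big(\Sh_j(L)\cap\bigcap_r\Ball_{jr}\Big).
\]
The shells are fixed compact sets and the finitely many centers and radii are measurable, so $C_n$ is a measurable random compact set.

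\subsubsection{Honesty}

Let $P\in\Par_n(M^*)$ with $M^*\ge L$. Then $f\in\Sh_j(L)$ for some $j$, which we fix. For every $r$ we have $D\ge k_j^2$, so \eqref{eq:approx} gives $b_D\le Ak_j^{-2\beta_j/d}\le A\rho_j$. By the lower bound in Lemma~\ref{lem:radius}, the event $f\notin\Ball_{jr}$ forces $Z^2>6k/(\alpha m)$. By Markov's inequality this has probability at most $\alpha\sqrt D/(2k)=\alpha2^{-r-1}$. Summing over $r\ge0$ proves \eqref{eq:honest}.

\subsubsection{Adaptivity}\label{sec:size}

Let $P\in\Par(\beta)$, and write $\eps=\eps_n(\beta)$ and $\delta_j=\max\{\rho_j,\eps\}$. For each $j$ consider the least $r$ for which $k\ge n\eps^2$. It exists because $\eps\le1$. Either $r=0$ and $k\le2n\rho_j^2$, or $k<4n\eps^2$. With \eqref{eq:approx}, this gives
\[
\frac{\sqrt D}{m}\le\frac km\le20\,\delta_j^2,\qquad b_D\le b_k\le A(n\eps^2)^{-\beta/d}=A\eps .
\]
Hence $\E\|f-a\|\le(A+7)\delta_j/\kappa$ by Lemma~\ref{lem:center}, and $\E Z\le8\delta_j$ by Lemma~\ref{lem:radius}. Every point of $\Ball_{jr}$ is within $\Delta_j=\|f-a\|+R$ of $f$, and the upper bound in Lemma~\ref{lem:radius} shows that
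\[
\kappa\Delta_j\le3\|f-a\|+Z+\Big(2A+\frac{11}{\sqrt\alpha}\Big)\delta_j,
\qquad\text{so}\qquad
\E\Delta_j\le\frac{5A+40/\sqrt\alpha}{\kappa^2}\,\delta_j=\frac{\alpha'}{N}\,L\delta_j .
\]
By Markov's inequality, with probability at least $1-\alpha'$ we have $\Delta_j<L\delta_j$ for all $j$.

On this event, suppose first that $\beta>2\beta_j$. Then $j<N$, $f\in\Bes{\beta_{j+1}}$ and $\delta_j=\rho_j$. Every point of $\Sh_j(L)$ is at distance at least $L\rho_j>\Delta_j$ from $f$, so the $j$th piece of $C_n$ is empty. If instead $\beta\le2\beta_j$, then $\delta_j=\eps$, and the $j$th piece lies within $\Delta_j<L\eps$ of $f$. Thus $|C_n|<L\eps$, which proves \eqref{eq:adapt}. \qed

\subsection{Proofs of the Lemmas}

\paragraph{Proof of Lemma~\ref{lem:step}.}
We have
\[
f-\Phi_k(a)=\Pi_k\big((1-g/B_U)(f-a)\big)+(f-\Pi_kf).
\]
The two terms are orthogonal and $0\le1-g/B_U\le q$, which gives \eqref{eq:contract}. The error $\zeta$ is centered because $\E[(y-a(\bx))e_\nu(\bx)]=\langle g(f-a),e_\nu\rangle$. Since $|y-a(\bx)|\le1$, $g\le B_U$ and $B_U\ge1$,
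\[
\E\langle\zeta,v\rangle^2=\frac{\operatorname{Var}\big[(y-a(\bx))\,(\Pi_kv)(\bx)\big]}{B_U^2\,\#I}\le\frac{B_U\|\Pi_kv\|^2}{B_U^2\,\#I}\le\frac{\|v\|^2}{\#I}.
\]
As $\zeta$ lies in the span of $e_1,\dots,e_k$, summing over these choices of $v$ bounds $\E\|\zeta\|^2$. \qed

\paragraph{Proof of Lemma~\ref{lem:center}.}
We use induction on the depth of the recursion. If $t<1/\kappa$, the left side is $\|f\|^2\le1$ and the right side exceeds $1$. Let $t\ge1/\kappa$. Clipping does not increase the distance to $f$, and the observations in $I_t$ are independent of $\hat f_{k,qt}$. Lemma~\ref{lem:step}, applied conditionally, and the induction hypothesis give
\[
\E\|f-\hat f_{k,t}\|^2\le q^2\,\E\|f-\hat f_{k,qt}\|^2+b_k^2+\frac{2k}{\kappa t}
\le(q^2+\kappa)\frac{b_k^2}{\kappa}+(q+\kappa)\frac{2k}{\kappa^2t}.
\]
The claim follows from $q^2+\kappa\le q+\kappa=1$. \qed

\paragraph{Proof of Lemma~\ref{lem:radius}.}
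Put $\theta=\Phi_D(a)-a$, $\tau=\|\theta\|$ and $T=T_D(a)$. By the triangle inequality and \eqref{eq:contract},
\[
\big|\tau-\|f-a\|\big|\le\|f-\Phi_D(a)\|\le q\|f-a\|+b_D .
\]
Since $Z=|T-\tau|$, both bounds on $T$ follow.

Let $\zeta',\zeta''$ be the errors of Lemma~\ref{lem:step} on $I',I''$. Then $T^2=|\tau^2+W|$, where
\[
W=\langle\theta,\zeta'\rangle+\langle\theta,\zeta''\rangle+\langle\zeta',\zeta''\rangle .
\]
The errors are independent and centered, so the three terms are centered and uncorrelated. Apply \eqref{eq:noise} to each, conditioning on $\zeta'$ in the last. With $s=D^{1/4}/\sqrt m$, we obtain
\[
\E W^2\le\frac{2\tau^2}{m}+\frac{D}{m^2}\le3s^2\max\{\tau,s\}^2 .
\]
Moreover $Z(T+\tau)=|T^2-\tau^2|\le|W|$. If $\tau\ge s$, this gives $\E Z^2\le\E W^2/\tau^2\le3s^2$. If $\tau<s$, then $Z\le T+\tau$ gives $\E Z^2\le\E|W|\le\sqrt3\,s^2$. \qed

\end{document}
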